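\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathsf{pa}}

\title{A Short Proof of the Sample Size Bound for\\
Bayesian Learning of Causal Graphs from Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data leave some edges of a causal graph unoriented, and the interventional samples that orient them are expensive. \citet{zhou2024} gave a number of samples that suffices for the posterior to concentrate on the true orientation of a cut. Their proof passes through Hoeffding's inequality, a union bound, a consistency lemma and a quadratic inequality. We give a self-contained proof of a few lines. The inequality of arithmetic and geometric means, integrated twice, bounds a fractional moment of the posterior odds, and Markov's inequality turns this bound into the sample size. We recover the theorem with the same constants and smaller logarithmic factors. The argument uses only the second moments of the log-likelihood ratios, so the assumption that these ratios are bounded can be relaxed.
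\end{abstract}

\section{Introduction}

The aim of causal discovery is to recover the directed graph behind a set of random variables. Passive observation determines this graph only up to Markov equivalence, and the remaining edges have to be oriented by experiment. Each experimental sample has a cost, so one would like to know in advance how many are enough.

\citet{zhou2024} answer this question without a parametric model. For each intervention target, their algorithm maintains a posterior over the orientations of the edges between the target and the rest of the graph. Their main result, Theorem~5.5 of that paper, gives an explicit sample size at which the true orientation has posterior at least $1-\gamma$ with probability at least $1-\delta$. Their proof applies Hoeffding's inequality to each log-likelihood ratio, takes a union bound, and substitutes the estimates into Bayes' formula. The resulting consistency lemma contains both $m$ and $\sqrt m$, where $m$ is the sample size. The proof ends by solving a quadratic inequality and bounding its root.

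That argument treats a log-likelihood ratio as an arbitrary bounded random variable. We use the fact that it compares two probability distributions, whose weighted geometric means have total mass at most one. With this fact, Taylor's formula does the work of Hoeffding's inequality. Our contributions are as follows:
\begin{itemize}
\item We prove the theorem from a Taylor expansion for one sample and a single application of Markov's inequality. The proof quotes no lemma from earlier work. It has no union bound over configurations, no intermediate consistency lemma and no quadratic to solve.
\item The same lines give a stronger statement. The sample size is smaller, and the uniform bound on the log-likelihood ratios is replaced by a bound on their second moments.
\item Separately from the proof, we examine when the sample size is finite. Faithfulness does not ensure this for a fixed intervention value, but for finite-valued variables it does when the value is randomized.
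\end{itemize}

\textbf{Outline of the paper:} Section~\ref{sec:related} reviews earlier work and the origin of the ideas we use. Section~\ref{sec:prelim} fixes notation and recalls the theorem. Section~\ref{sec:analysis} states our results, Section~\ref{sec:case} tests their hypotheses on two examples, and Section~\ref{sec:conclusion} concludes. The whole proof of our main theorem is in Appendices~\ref{app:lemma} and~\ref{app:theorem}.

\section{Related Works}
\label{sec:related}

The relevant literature falls into three groups: Bayesian causal discovery, fractional moment bounds, and inequalities between divergences. In the first group, \citet{greenewald2019} learn causal trees from finitely many interventional samples. \citet{castelletti2022} choose interventional sample sizes in Gaussian models from the predictive distribution of a Bayes factor. \citet{lungu2025} find almost sure rates of posterior concentration for linear Gaussian models. \citet{bonilla2026} bound the posterior odds of wrong graphs under expert feedback, using a deviation bound for each graph and a union bound. The closest work is \citet{zhou2024}, which contains the only earlier proof of the theorem that we know. Its algebra can be shortened by applying the inequality of \citet{hoeffding1963} directly at the final threshold. That version still rests on Hoeffding's lemma for the moment generating function of a bounded variable, and so on boundedness.

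The idea of taking a fractional moment is classical. \citet{chernoff1952} bounds the errors of a test by $\sum P^{1-t}Q^t$, and \citet{gallager1965} raises a sum over wrong codewords to a power at most one. \citet{walker2004} proves posterior consistency using square roots of prior-weighted likelihood ratios, and \citet{zhang2006} works with general powers. Appendix~\ref{app:theorem} is an instance of this method.

The sum $\sum P^{1-t}Q^t$ defines the R\'enyi divergence \citep{vanerven2014}, and its derivatives in $t$ are a standard tool in the study of error exponents \citep{shannon1967}. \citet{sason2016} compare such quantities with the Kullback--Leibler (KL) divergence when the likelihood ratio is bounded, and \citet{kaji2026} studies when the Hellinger distance controls the KL divergence. Lemma~\ref{lem:one} is an elementary inequality of this family. What we add is the observation that this one inequality delivers the theorem with its exact constants.

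\section{Preliminaries}
\label{sec:prelim}

Let $\cD^*$ be the true directed acyclic graph (DAG) on the variables $\bV$, let $d_m$ be its maximum degree, and let $P$ be the observational distribution, which factorizes over $\cD^*$. Logarithms are natural. We write sums over the values $\bv$ of $\bV$; for densities they are to be read as integrals.

\begin{assumption}[\citealp{zhou2024}, Assumption 3.2]
\label{as:faith}
The distribution $P$ is known, strictly positive and faithful to $\cD^*$.
\end{assumption}

Fix a target $\bS\subseteq\bV$ with $|\bS|\le k$ and an intervention $do(\bS=\bs)$. A \emph{cut configuration} is an orientation of the edges between $\bS$ and $\bV\setminus\bS$ that occurs in a DAG Markov equivalent to $\cD^*$. List the configurations as $\mathsf C_0,\mathsf C_1,\dots,\mathsf C_K$, where $\mathsf C_0$ is the true one. The cut has at most $kd_m$ edges, so $K<2^{kd_m}$. Each $\mathsf C_j$ comes with an interventional distribution
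\[
P_j(\bv)=\prod_{Y\notin\bS}P\big(y\mid\pa(Y)\big),
\]
where parents are taken in a DAG of the class with that configuration. Here $\bv$ ranges over the values consistent with $\bs$, on which every $P_j$ is positive. We put
\[
\ell_j=\ln\frac{P_0}{P_j},\qquad D=\min_{a\ne b}D_{KL}(P_a\,\|\,P_b).
\]
In particular $\E_{P_0}[\ell_j]\ge D$ for $j\ge1$.

\begin{definition}[Posterior of the True Configuration]
Let $p_0,\dots,p_K$ be prior probabilities summing to one, and write $p^*=p_0$. Given i.i.d.\ samples $\bv_1,\dots,\bv_m$ from $P_0$, the posterior of the true configuration is
\[
\pi_m=\frac{p^*\prod_{i=1}^mP_0(\bv_i)}{\sum_{j=0}^Kp_j\prod_{i=1}^mP_j(\bv_i)}.
\]
\end{definition}

\begin{assumption}[\citealp{zhou2024}, Assumption 5.3]
\label{as:bounded}
For all $a$, $b$ and $\bv$, we have $|\ln(P_a(\bv)/P_b(\bv))|\le\beta$.
\end{assumption}

\begin{theorem}[\citealp{zhou2024}, Theorem 5.5]
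\label{thm:orig}
Let Assumptions~\ref{as:faith} and~\ref{as:bounded} hold, and let $\gamma,\delta\in(0,1)$. If the number of samples $m$ is at least
\begin{equation}
\label{eq:orig}
\frac{2\beta^2}{D^2}\ln\frac{2^{(k+1)d_m}}{\delta}+\frac2D\ln\frac{2^{kd_m}(1-\gamma)(1-p^*)}{p^*\gamma},
\end{equation}
then $\pi_m\ge1-\gamma$ with probability at least $1-\delta$.
\end{theorem}

The original statement sets $m$ equal to \eqref{eq:orig}; writing ``at least'' includes that case and allows rounding. The expression \eqref{eq:orig} is defined only when $K\ge1$, $0<p^*<1$ and $D>0$, so these conditions are part of the hypothesis, and we keep them below. Section~\ref{sec:case} returns to the condition $D>0$.

\section{Analysis of the Posterior}
\label{sec:analysis}

We need Assumption~\ref{as:bounded} only through the following immediate consequence.

\begin{assumption}
\label{as:moment}
For every $j\ge1$, we have $\E_{P_0}[\ell_j^2]\le\beta^2$ and $\E_{P_j}[\ell_j^2]\le\beta^2$.
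\end{assumption}

Under $P_0$, the likelihood ratio $P_j/P_0$ has mean one, so the mean of the posterior odds does not decrease as samples arrive. A fractional power of the ratio does better. As a function of the exponent $t\in[0,1]$, its mean starts at $1$ with slope at most $-D$, and its second derivative never exceeds $\beta^2$.

\begin{lemma}[One Sample]
\label{lem:one}
Under Assumption~\ref{as:moment}, for every $j\ge1$ and $t\in[0,1]$,
\[
\E_{P_0}\big[(P_j/P_0)^t\big]\le1-tD+\tfrac12t^2\beta^2 .
\]
\end{lemma}

The right-hand side is smallest at $t=D/\beta^2$. By independence, each sample contributes one such factor to the $t$-th moment of the odds of a wrong configuration. Markov's inequality then gives a condition that is linear in $m$.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:moment} hold, and let $\gamma,\delta\in(0,1)$. If
\begin{equation}
\label{eq:new}
m\ge\frac{2\beta^2}{D^2}\ln\frac K\delta+\frac2D\ln\frac{(1-\gamma)(1-p^*)}{p^*\gamma},
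\end{equation}
then $\pi_m\ge1-\gamma$ with probability at least $1-\delta$.
\end{theorem}

This contains Theorem~\ref{thm:orig}. Indeed, Assumption~\ref{as:bounded} implies Assumption~\ref{as:moment} with the same $\beta$, and each term in \eqref{eq:orig} is at least the corresponding term in \eqref{eq:new}, because $2^{(k+1)d_m}\ge K$ and $2^{kd_m}\ge1$.

To orient the whole graph, one intervenes on a separating system $\mathcal S$, so that every edge lies in the cut of some target. The next statement contains Corollary~5.6 of \citet{zhou2024} and is deduced as they deduce theirs.

\begin{corollary}
\label{cor:all}
Suppose that every target in $\mathcal S$ satisfies the hypotheses of Theorem~\ref{thm:main}, with its own $m$, $K$, $D$ and $p^*$, and with $\delta/|\mathcal S|$ in place of $\delta$. Then, with probability at least $1-\delta$, all the true configurations have posterior at least $1-\gamma$. If $\gamma<1/2$, then on this event the most probable configurations together give $\cD^*$.
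\end{corollary}

\section{Case Study}
\label{sec:case}

We illustrate the hypotheses on the graph $X\to Y$ with target $\{X\}$. Under $do(X=x)$, the two candidate laws of $Y$ are $P_0=P(\,\cdot\mid X=x)$ and the marginal law $P_1$. Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

First, let $X\sim N(0,1)$ and $Y=X+Z$ with an independent $Z\sim N(0,1)$, and take $x=0$. Then $P_0=N(0,1)$, $P_1=N(0,2)$ and $\ell_1(y)=c-y^2/4$, where $c=\frac12\ln2$. This function is unbounded, so neither Theorem~\ref{thm:orig} nor Hoeffding's inequality applies. Its second moments under $P_0$ and $P_1$ are $c^2-\frac c2+\frac3{16}<0.14$ and $c^2-c+\frac34<0.53$. Hence Theorem~\ref{thm:main} applies with $\beta=\frac34$ and $D=c-\frac14$.

Second, let $X$ be uniform on $\{0,1,2\}$, and let $Y$ be binary with $P(Y=1\mid X=x)=(1+x)/4$. Assumption~\ref{as:faith} holds. For $x=1$, however, both $P_0$ and $P_1$ are uniform. Thus $D=0$ and the posterior always equals the prior. \citet{zhou2024} infer $D>0$ from their Lemma~5.1, an identifiability statement credited to \citet{elahi2024}. The example shows that this lemma cannot be applied to a single arbitrary value $\bs$, so $D>0$ has to be read as a hypothesis of Theorem~\ref{thm:orig}. The lemma does hold in the following form, which we prove in Appendix~\ref{app:gap} for completeness.

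\begin{proposition}
\label{prop:gap}
Let the variables take finitely many values, and let Assumption~\ref{as:faith} hold. If two DAGs Markov equivalent to $\cD^*$ give the same distribution under $do(\bS=\bs)$ for \emph{every} value $\bs$, then they have the same cut configuration at $\bS$.
\end{proposition}

In this setting, suppose that $\bs$ is drawn uniformly and independently for each sample. The laws of $\bv$ under the different configurations are then positive and pairwise distinct, so $D>0$ and a finite $\beta$ exists. Theorem~\ref{thm:main} applies to these laws, since its proof makes no use of the form of the $P_j$.

\section{Conclusion}
\label{sec:conclusion}

The sample size bound of \citet{zhou2024} follows from a quadratic estimate for one sample and Markov's inequality for the posterior odds. The proof shows that second moments suffice, and that the factor $2^{kd_m}$ in the second term of \eqref{eq:orig} is unnecessary. Like the original result, ours takes the observational distribution as known and gives no quantitative lower bound on $D$. Accounting for an estimated observational distribution is a natural next step.

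\appendix
\section*{Supplemental Material}

\section{Proof of Lemma~\ref{lem:one}}
\label{app:lemma}

For $u\in[0,1]$, the inequality of arithmetic and geometric means and Assumption~\ref{as:moment} give
\[
\sum_{\bv}\ell_j^2\,P_0^{1-u}P_j^u\le\sum_{\bv}\ell_j^2\,\big((1-u)P_0+uP_j\big)\le\beta^2 .
\]
Apply Taylor's formula to $t\mapsto P_0^{1-t}P_j^t=P_0e^{-t\ell_j}$ and sum over $\bv$. The integrand of the remainder is nonnegative, so the sum may be taken inside the integral:
\[
\E_{P_0}\big[(P_j/P_0)^t\big]
=1-t\,\E_{P_0}[\ell_j]+\int_0^t(t-u)\sum_{\bv}\ell_j^2\,P_0^{1-u}P_j^u\,du
\le1-tD+\tfrac12t^2\beta^2 .
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

At $t=1$, Lemma~\ref{lem:one} reads $1\le1-D+\beta^2/2$. Hence $\lambda=D/\beta^2$ lies in $(0,\frac12]$. At $t=\lambda$, the lemma gives
\[
\E_{P_0}\big[(P_j/P_0)^\lambda\big]\le1-\lambda D/2\le e^{-\lambda D/2}.
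\]
The posterior odds against the true configuration are
\[
R=\frac{1-\pi_m}{\pi_m}=\sum_{j=1}^K\frac{p_j}{p^*}\prod_{i=1}^m\frac{P_j(\bv_i)}{P_0(\bv_i)}.
\]
Since $\lambda\le1$, we have $(\sum_jx_j)^\lambda\le\sum_jx_j^\lambda$ for nonnegative $x_j$. Markov's inequality, followed by this bound, the independence of the samples and $p_j\le1-p^*$, gives
\[
\Pr(\pi_m<1-\gamma)=\Pr\Big(R>\frac{\gamma}{1-\gamma}\Big)
\le\Big(\frac{1-\gamma}{\gamma}\Big)^{\lambda}\E[R^\lambda]
\le K\bigg(\frac{(1-\gamma)(1-p^*)}{p^*\gamma}\,e^{-mD/2}\bigg)^{\lambda}.
\]
The right-hand side is at most $\delta$ exactly when
\[
\frac{mD}{2}\ge\frac1\lambda\ln\frac K\delta+\ln\frac{(1-\gamma)(1-p^*)}{p^*\gamma},
\]
which is \eqref{eq:new}. This proves Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:orig}. \qed

\section{Proof of Corollary~\ref{cor:all}}

By Theorem~\ref{thm:main}, each target fails with probability at most $\delta/|\mathcal S|$, so with probability at least $1-\delta$ none fails. A configuration with posterior above $1/2$ is the unique most probable one for its target. Every edge lies in some cut, so the true configurations orient all edges as in $\cD^*$. \qed

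\section{Proof of Proposition~\ref{prop:gap}}
\label{app:gap}

We use the theorem of \citet{verma1990} that two DAGs have the same $d$-separations if and only if they have the same skeleton and the same v-structures.

Call the two DAGs $\cD_1$ and $\cD_2$, and put $\bT=\bV\setminus\bS$. For $r=1,2$ and $\mathbf A\subseteq\bV$, let
\[
F_r^{\mathbf A}(\bv)=\prod_{Y\in\mathbf A}P\big(y\mid\pa_r(Y)\big),
\]
where $\pa_r$ denotes parents in $\cD_r$. The hypothesis says that $F_1^{\bT}=F_2^{\bT}$ at every $\bv$. Since $F_r^{\bS}F_r^{\bT}=P>0$, this is equivalent to $F_1^{\bS}=F_2^{\bS}$. The statement is therefore symmetric in $\bS$ and $\bT$. We prove it by induction on $|\bV|$, allowing either part to be empty. For $|\bV|=1$ there are no edges.

Let $W$ be a sink of $\cD_1$. By symmetry we may assume $W\in\bS$. Then $F_1^{\bT}$ does not depend on the value $w$, and so neither does $F_2^{\bT}$. For fixed $\bs$, the function $F_2^{\bT}$ is a positive distribution on the values of $\bT$. Its factor $P(y\mid\pa_2(Y))$ is its conditional law of $Y$ given the vertices of $\bT$ that precede $Y$ in a topological order of $\cD_2$. Hence none of these factors depends on $w$.

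If $W$ were a parent of some $Y\in\bT$ in $\cD_2$, then $Y$ would be independent of $W$ under $P$ given $\pa_2(Y)\setminus\{W\}$. Faithfulness rules this out, because adjacent vertices are never $d$-separated. So in both DAGs every cut edge at $W$ points into $W$.

Now delete $W$. The two remaining DAGs still have the same skeleton and v-structures. Since $W$ is a sink of $\cD_1$, the marginal of $P$ on $\bV\setminus\{W\}$ is positive, Markov and faithful for $\cD_1-W$, and hence for $\cD_2-W$. The products $F_1^{\bT}$ and $F_2^{\bT}$ are unchanged, because $W$ has no child in $\bT$ in either DAG. By induction, the remaining cut edges agree as well. \qed

\end{document}
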